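# Exact P-Type Iterative Learning in a Horizon-Independent Number of Trials: A Necessary and Sufficient Condition for SISO Time-Invariant Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-region approach to iterative learning control (ILC) uses a P-type law whose gain depends on both time and trial index. We ask how many trials this law needs to make the tracking error exactly zero, for every reference, on a horizon of $T$ samples. The plant $(A,B,C)$ is known, noise-free, minimal, single-input single-output (SISO) and time-invariant, with order $n$ and $CB\neq0$. The gains are real, may depend on $T$, and are not restricted in size. We prove that the least number of trials is bounded in $T$ if and only if $A$ is zero, or is singular but not nilpotent. In all other cases it lies between $T/n$ and $T$. Neither stability nor minimum phase is required. When $CAB\neq0$, a gain depending on only one index needs $T$ trials, and the existing finite-region LMI design needs at least $T$ trials to certify arbitrarily small tolerances.

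## I. Introduction

ILC improves the input of a repeated task by using the errors of earlier trials [2], [3]. Its simplest form, the P-type law, corrects each input sample by a multiple of one error sample. Kurek and Zaremba [4] described this process as a 2D Roesser system. Liang, Cosentino, Merola, Romano and Amato [1] applied finite-region stability (FRS) to that description. They fix the number $N$ of trials in advance and use linear matrix inequalities (LMIs) to design a gain $K(t,k)$, varying with time $t$ and trial $k$, that meets a terminal tolerance.

This raises a question about the law itself: *if the tolerance is zero, must $N$ grow with the horizon $T$?*

The classical gain $(CB)^{-1}$ settles one more sample in each trial, and so finishes in $T$ trials. The faster exact schemes known to us use a richer law. One trial suffices with plant inversion [3] or state information [5], and Meng and Wu [6] obtain finite convergence by choosing a full learning matrix. Time-dependent gains [7] and updates that cycle between trials [8] have been used to improve transients. The closest algebraic results concern iteration-dependent diagonal preconditioners for collocation methods [9] and products of diagonal and circulant matrices [10]. In both, the number of factors grows with the dimension. We have not found the above question treated before.

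We answer it for minimal SISO time-invariant plants with $CB\neq0$. A bounded number of trials suffices exactly when $A$ is zero, or has both a zero and a nonzero eigenvalue. For example, an integrator under zero-order hold needs $T$ trials. With an input delay of any positive fraction of a sample, it needs only a bounded number. The theorem concerns what the law can achieve with an exact model. Our bound is large, the transients are unconstrained, and for some plants the gains necessarily grow exponentially with $T$.

Section II states the problem and develops the tools. Section III proves the classification, compares it with earlier designs and gives an example. Section IV concludes.

**Notation.** Intervals are intervals of integers. The variable $z$ is the unit delay. We identify $z^t$ with the unit impulse at $t$, also written $\delta_t$, so finitely supported sequences are Laurent polynomials. A dot denotes the pointwise product of sequences.

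## II. Preliminary Definitions and Results

### A. ILC and the Trial Count

Consider the minimal SISO system of order $n$

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad CB\ne0. \tag{1}$$

Every trial starts from the same state. With $e=y_r-y$, the learning law is

$$u(t,k+1)=u(t,k)+K(t,k)\,e(t+1,k),\qquad 0\le t<T. \tag{2}$$

Rescale the input so that $CB=1$. Put $g_j=CA^jB$ for $j\geq0$ and $g_j=0$ for $j<0$, and write

$$G(z)=\sum_j g_jz^j=\frac{b(z)}{a(z)},\qquad a(z)=\det(I-zA).$$

By minimality, $a$ and $b$ are coprime and $a(0)=b(0)=1$. Their degrees $m=\deg a$ and $p=\deg b$ satisfy $n=\max(m,p+1)$. Hence $A$ is singular but not nilpotent exactly when $p\ge m\ge1$.

Let $e_k(t)=e(t+1,k)$ for $t\in[0,T)$. Let $G_T=(g_{t-s})_{t,s\in[0,T)}$ and $D_k=\operatorname{diag}K(\cdot,k)$. The error $e_k$ and the missing input $v_k=G_T^{-1}e_k$ obey

$$e_{k+1}=(I-G_TD_k)e_k,\qquad v_{k+1}=(I-D_kG_T)v_k. \tag{3}$$

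**Problem 1.** Determine the growth of $N^*(T)$, the least $N$ for which some real gains give $e_N=0$ for every $e_0$, that is,

$$(I-G_TD_{N-1})\cdots(I-G_TD_0)=0. \tag{4}$$

As in FRS, one gain must serve a whole neighbourhood of initial errors. The choice $K\equiv1$ gives $N^*(T)\le T$.

For the rest of Section II we assume

$$p\ge m\ge1,\qquad \gcd\{j\ge1:g_j\ne0\}=1. \tag{5}$$

### B. Silent Trials

We use sequences on $\mathbb Z$ and describe the pair $(v,e)$ by its partial state $w$ [11], so that $v=aw$ and $e=bw$. A trial with finitely supported gain $d$ applies the input *increment* $d\cdot bw$ and acts by

$$w\mapsto w-a^{-1}(d\cdot bw),$$

where division is causal. By causality, gains at $t\ge T$ can be discarded without affecting (3).

**Definition 1.** A trial is *silent* on $w$ if $a$ divides its increment. A *program* is a finite sequence of trials. It is silent if each trial is silent on the state it meets. If all its gains are supported in $[\alpha,\beta]$, then $[\alpha,\beta+p]$ is called a *footprint*.

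A silent program changes $w$, $v$ and $e$ only in its footprint. These changes depend linearly on the initial error in the footprint. Silent programs with disjoint footprints can therefore be run simultaneously, by adding their gains, without interaction.

Let $\mathcal F=\ker a$ be the $m$-dimensional space of two-sided free responses. Any $m$ consecutive values determine an element of $\mathcal F$. By coprimality, $b$ acts bijectively on $\mathcal F$.

The first tool lets us rewrite a free response locally without disturbing anything far away.

**Lemma 1.** For every finite interval $\mathcal I$ there are a finite interval $\mathcal I^*\supset\mathcal I$ and an integer $\nu$ with the following property. For every linear map $Y:\mathcal F\to\mathbb R^{\mathcal I}$ there is a program of $\nu$ trials, with footprint $\mathcal I^*$, such that whenever $bw=b\varphi$ on $\mathcal I^*$ for some $\varphi\in\mathcal F$:

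- the program is silent on $w$;
- it subtracts $Y(\varphi)$ from $w$ on $\mathcal I$.

Translating $\mathcal I$ translates $\mathcal I^*$ and preserves $\nu$.

*Proof.* It suffices to treat $w=\varphi\in\mathcal F$.

**Step 1: the required change.** By (5), there is $\gamma\ge1$ such that every integer $\ge\gamma$ is a sum of positive indices $j$ with $g_j\ne0$. Put

$$\alpha=\min\mathcal I-\gamma-m,\qquad \mathcal J=[\alpha,\alpha+m),\qquad \mathcal U=[\alpha,\max\mathcal I].$$

Let $G_{\mathcal U}$ be the Toeplitz matrix of $G$ on $\mathcal U$, and let $E_{st}=G_{\mathcal U}\delta_s\delta_t^{\mathsf T}$. Then

$$E_{st}E_{s't'}=g_{t-s'}E_{st'}.$$

The matrix $I+\mu E_{tt}$ is a trial. For $\mu\ne-1$ its inverse is also a trial.

Let $s>s'\ge t$. If $U=I+\mu_1E_{s't}$ and $V=I+\mu_2E_{ss}$ are invertible, the product rule gives the elementary commutator identity

$$U^{-1}VUV^{-1}=I+\mu_1\mu_2\,g_{s-s'}E_{st}.$$

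When $g_{s-s'}\neq0$, the choices $\mu_1\ge0$ and $\mu_2=\pm\frac12$ produce every real coefficient. By induction along a decomposition of $s-t$, every $I+\mu E_{st}$ with $s-t\ge\gamma$ is a product of trials, whose number does not depend on $\mu$.

The matrices $E_{st}$ with $(s,t)\in\mathcal I\times\mathcal J$ have zero pairwise products. So for every $X$ supported on $\mathcal I\times\mathcal J$, the matrix $I-G_{\mathcal U}X$ is a product of a fixed number of trials. Their total increment is $X$ times the initial error.

Extend $Y(\varphi)$ by zero. Since $b\varphi|_{\mathcal J}$ determines $\varphi$, we can choose $X$ so that $Xb\varphi=aY(\varphi)$ on $\mathcal U$. These trials subtract $Y(\varphi)$ from $w$ on $\mathcal I$. Additional gains to the right of $\mathcal U$ cannot alter this fact.

**Step 2: making the trials silent.** Call a program admissible if it is silent on all of $\mathcal F$. For an admissible program $\pi$ and $t\in\mathbb Z$, define a linear map

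$$\rho(\pi,t):\mathcal F\to\mathbb R[z,z^{-1}]/(a),\qquad \varphi\mapsto e^\pi_\varphi(t)\,z^t,$$

where $e^\pi_\varphi$ is the error after applying $\pi$ to $\varphi$. A further trial $d$ is silent on $\mathcal F$ exactly when $\sum_td(t)\rho(\pi,t)=0$.

Let $\mathcal L$ be the span of all the maps $\rho(\pi,t)$. It is finite-dimensional. Translating $(\pi,t)$ by $s$ replaces $\rho$ by $z^s\rho z^{-s}$. This operation is injective on $\mathcal L$, hence bijective. Thus the pairs $(\pi,t)$ lying to the right of any given point still span $\mathcal L$.

Choosing pairs successively from left to right, we obtain a basis $\{\rho(\pi_i,t_i)\}$ of $\mathcal L$ whose pairs occupy disjoint intervals. Here the interval of a pair contains $t_i$ and a footprint of $\pi_i$. Call such a family a reservoir.

To the right of $\mathcal U$, place one reservoir for each trial of Step 1, in order and at least $p$ points apart. First run all their programs $\pi_i$. Then run the trials of Step 1.

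Suppose the program is admissible before the $k$-th of these trials. The gains of that trial on $\mathcal U$ then contribute an element of $\mathcal L$. The $k$-th reservoir is undisturbed, because the earlier trials of Step 1 were silent and their footprints end before it. We can therefore cancel the contribution by gains at its points $t_i$. The resulting program is admissible, and its length and footprint do not depend on $Y$. ∎

### C. Removing Finitely Supported States

A *zone* is an interval of $p+m$ points.

**Lemma 2.** Let $\mathcal Z$ be a zone.

(i) There is $\omega$ such that $\omega$ and $a\omega$ are supported in $\mathcal Z$, and $b\omega$ has no zero on $\mathcal Z$.

(ii) Suppose $bw$ has no zero on $\mathcal Z$. Any finitely supported gain given outside $\mathcal Z$ can be completed on $\mathcal Z$ so that the trial is silent on $w$ and the new error has no zero on $\mathcal Z$.

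*Proof.* Take $\mathcal Z=[0,p+m)$. For $0\le i<p$, the sequence $az^i$ is supported in $\mathcal Z$, and $bz^i$ is nonzero at $i$ and $i+p$. These points cover $\mathcal Z$, because $m\le p$. A generic polynomial $\omega$ of degree less than $p$ proves (i).

In (ii), the increment on $\mathcal Z$ can be chosen freely. Since $m$ consecutive monomials span the quotient by $a$, we can make the whole increment divisible by $a$. Adding a generic multiple of $a\omega$ preserves divisibility and removes all zeros of the new error on $\mathcal Z$. ∎

Fix a set $\mathcal S\subset\mathbb Z$ of permitted gain positions. Let $w$ be finitely supported, $\mathcal H$ a finite interval and $\mathcal Z\subset\mathcal H\cap\mathcal S$ a zone. We call $(w,\mathcal H,\mathcal Z)$ *anchored* if $\operatorname{supp}(aw)\subset\mathcal H\cap\mathcal S$, the error $bw$ has no zero on $\mathcal Z$, and one of the following holds:

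- **(R)** $\max\mathcal Z=\max\mathcal H$;
- **(L)** $\min\mathcal Z=\min\mathcal H$ and $\mathcal H\subset\mathcal S$.

The next lemma treats states with staggered endpoints, an arrangement familiar from trellis-oriented bases in coding theory [12].

**Lemma 3.** Let $(w_i,\mathcal H_i,\mathcal Z_i)$, $1\le i\le h$, be anchored, with $\mathcal H_1\subset\dots\subset\mathcal H_h$. Suppose each $\mathcal Z_{i+1}$ is disjoint from $[\min\mathcal H_i,\max\mathcal H_i+p]$. Then a program of at most $h(|\mathcal H_h|+1)$ trials, with gains in $\mathcal H_h\cap\mathcal S$, is silent on every $w_i$ and maps every $w_i$ to zero.

*Proof.* First let $h=1$. We use at most $|\mathcal H|$ silent trials to arrange that $bw$ has no zero on $\operatorname{supp}(aw)$.

*Case (R).* Use gain $1$ on $(\mathcal H\cap\mathcal S)\setminus\mathcal Z$, completed by Lemma 2(ii). The sequences $aw$ and $bw$ have the same first nonzero term. Each trial therefore moves the first point of $\operatorname{supp}(aw)$ to the right, until the support lies in $\mathcal Z$.

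*Case (L), $p=m$.* The sequences $aw$ and $bw$ end at the same point, where their ratio is $a_m/b_p$. Use this gain on $\mathcal H\setminus\mathcal Z$, completed by Lemma 2(ii). Each trial moves the last point of $\operatorname{supp}(aw)$ to the left, until the support lies in $\mathcal Z$.

*Case (L), $p>m$.* Suppose $bw$ has no zero on $[\min\mathcal H,s]\supset\mathcal Z$, with $s<\max\mathcal H$. The increment $\mu az^{s+1-p}$ is supported in this interval, so a silent trial can apply it. It changes the error at $s+1$ by $-\mu b_p$. For generic $\mu$, the new error has no zero on $[\min\mathcal H,s+1]$. Repeat until $\mathcal H$ is covered.

In each case, one more trial with gain $aw/bw$ on $\operatorname{supp}(aw)$ is silent and maps $w$ to zero.

For general $h$, run this program for $w_1$. Complete each trial on $\mathcal Z_2$ for $w_2$, then on $\mathcal Z_3$ for $w_3$, and so on, using Lemma 2(ii). Gains on $\mathcal Z_i$ do not act on $w_1,\dots,w_{i-1}$, whose errors vanish there. Hence all the trials are silent on all the states, and the triples with $i\ge2$ remain anchored. Continue with $w_2,\dots,w_h$. ∎

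### D. Enlarging a Periodic Set of Zero Errors

Let $F_a$ and $F_b$ be the $p\times p$ companion matrices that advance $(w(t-1),\dots,w(t-p))^{\mathsf T}$ under the recurrences $aw=0$ and $bw=0$. The matrix $F_b$ is invertible. For $L'\le P$, call $(L',P)$ *regular* if

$$\Pi=F_a^{P-L'}F_b^{L'}$$

is invertible as a map of $\operatorname{range}F_a^{P-L'}$ into itself.

The next lemma is the main step. A long interval of zero error in each period serves as a workspace. A fixed number of trials sends each workspace all the information it needs about the past. The horizon can then be cut into independent pieces.

**Lemma 4.** For every $\ell\ge1$ there is $L_0$ with the following property. Let $L_0\le L<L'\le P$ and $L'-L\le\ell$, with $(L',P)$ regular. There is $N$ such that, for every $T$, some program of $N$ trials turns every error on $[0,T)$ vanishing on $[0,L)+P\mathbb Z$ into one vanishing on $[0,L')+P\mathbb Z$.

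*Proof.* **Step 1: layout of a workspace.** Put $\kappa=p+\ell$ and $r=m\kappa$. Start with an interval $\mathcal C_\kappa$ of $2p+1$ points. For $k=\kappa,\dots,1$, do the following.

- Place $m$ zones on each side of $\mathcal C_k$.
- Let $\mathcal I_k$ be an interval containing $\mathcal C_k$ and these zones. Leave $p$ unused points between consecutive items and at both ends.
- Let $\mathcal C_{k-1}$ be the interval $\mathcal I_k^*$ of Lemma 1, extended by $p$ points to the left.

Translate the layout so that $\mathcal C_0=[0,L_0)$. This defines $L_0$. Let $c$ be the midpoint of $\mathcal C_\kappa$, and number the zones as

$$\mathcal Z_1^-<\dots<\mathcal Z_r^-<\mathcal C_\kappa<\mathcal Z_r^+<\dots<\mathcal Z_1^+.$$

Level $k$ has the indices $(k-1)m<i\le km$. Let $\omega_i^\pm$ be given by Lemma 2(i) for $\mathcal Z_i^\pm$.

**Step 2: the initial states.** Choose $J$ with $JP\ge T$. Define workspaces and windows by

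$$\mathcal W_j=jP+[0,L)\quad(0\le j\le J),\qquad \mathcal B_j=jP+[L,L')\quad(0\le j<J).$$

Let $\mathcal S$ be their union. Inside $\mathcal W_j$, the layout is understood to be translated by $jP$.

All gains will be supported in $\mathcal S$, so the error on $\mathcal S$ evolves independently of its values elsewhere. Extend the initial error by zero to $\mathcal S\setminus[0,T)$. Principal submatrices of $G$ are unit lower triangular, so there is a unique $v$ supported in $\mathcal S$ with $Gv=e$ on $\mathcal S$. We may thus replace the initial state by $w=a^{-1}v$, which satisfies

$$bw=0\text{ on }\mathcal W_j,\qquad bw=\lambda_j\text{ on }\mathcal B_j,\qquad aw=0\text{ off }\mathcal S.$$

It suffices to drive $w$ to zero on $(-\infty,JP)$ for all data $\lambda=(\lambda_0,\dots,\lambda_{J-1})$.

Put $\sigma_j=(w(jP-1),\dots,w(jP-p))^{\mathsf T}$ for this initial state. Then $\sigma_0=0$ and

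$$\sigma_{j+1}=\Pi\sigma_j+F_a^{P-L'}\Lambda\lambda_j$$

for a fixed matrix $\Lambda$. Regularity gives

$$\sigma_j=\Pi^j\sum_{i<j}R_i\lambda_i,\qquad R_i=\Pi^{-i-1}F_a^{P-L'}\Lambda, \tag{6}$$

with inverses taken on $\operatorname{range}F_a^{P-L'}$. On $[jP-p,jP+L)$, the initial state equals the sequence $\chi_j\in\ker b$ determined by $\sigma_j$.

**Step 3: transmitting the sums in (6).** We perform $\kappa$ rounds. Round $k$ begins with one trial whose gain $d_k$ is supported on the windows. It continues with silent programs whose footprints lie in the workspaces. Those programs, chosen in Step 4, do not affect the errors on the windows, so we can choose the $d_k$ first.

Let $\hat e_k$ be the error on the windows after round $k$. Let $\psi\in\mathcal F$ agree with $1/a$ on $t\geq0$. On $t\ge jP$, the change in $w$ caused by $d_k$ on $\mathcal B_0,\dots,\mathcal B_{j-1}$ equals some $\varphi_{j,k}\in\mathcal F$. We have $\varphi_{0,k}=0$, $\hat e_0|_{\mathcal B_j}=\lambda_j$, and

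$$\varphi_{j+1,k}=\varphi_{j,k}-\sum_{t\in\mathcal B_j}d_k(t)\hat e_{k-1}(t)\,z^t\psi,$$

$$\hat e_k(t)=\hat e_{k-1}(t)+(b\varphi_{j,k})(t)-\sum_{s\in\mathcal B_j}g_{t-s}\,d_k(s)\hat e_{k-1}(s),\qquad t\in\mathcal B_j.$$

Thus $\xi_j=(\varphi_{j,1},\dots,\varphi_{j,\kappa})$ satisfies

$$\xi_{j+1}=M_j\xi_j+H_j\lambda_j,\qquad \xi_0=0. \tag{7}$$

The coefficients are polynomial in the gains $d=(d_k)$. The matrix $M_j$ is unit block triangular, and

$$M_j=I+O(|d|),\qquad (H_j\lambda_j)_k=-\sum_{t\in\mathcal B_j}d_k(t)\lambda_j(t)z^t\psi+O(|d|^2).$$

Choose a linear functional $\theta$ on $\mathcal F$ that is nonzero at each of the finitely many vectors $z^t\psi$, $t\in\mathcal S$. Apply it componentwise on $\mathcal F^\kappa$. With $\Psi_j=M_{j-1}\cdots M_0$, equation (7) gives

$$\theta\Psi_j^{-1}\xi_j=\sum_{i<j}\Theta_i(d)\lambda_i,\qquad \Theta_i(d)=\theta\Psi_{i+1}^{-1}H_i.$$

The $(k,t)$ entry of $\Theta_i(d)$ is $-\theta(z^t\psi)d_k(t)+O(|d|^2)$. So the map $d\mapsto(\Theta_0,\dots,\Theta_{J-1})$ sends $0$ to $0$ and has an invertible derivative there. By the inverse function theorem, for small $\varepsilon\ne0$ we can choose $d$ such that

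$$\Theta_i(d)=\varepsilon\begin{pmatrix}R_i\\ I\\ 0\end{pmatrix}\qquad(0\le i<J).$$

The zero block is absent if $L'-L=\ell$.

This choice has two consequences. Each $H_j$ is injective. Also, by (6), $\sigma_j$ is a linear function of $\xi_j$. Hence there are linear maps $\chi_{j,k}:\mathcal F\to\ker b$, independent of $\lambda$, with

$$\chi_j=\sum_{k=1}^{\kappa}\chi_{j,k}(\varphi_{j,k}).$$

**Step 4: the programs in the workspaces.** Fix a basis of $\mathcal F$. In round $k$, write the coordinates of $\varphi\in\mathcal F$ as $\varphi^i$, with $(k-1)m<i\le km$. This numbers the coordinates of $\xi_j$ as $\xi_j^1,\dots,\xi_j^r$.

In round $k$ and workspace $j$, apply Lemma 1 to $\mathcal I_k$ with

$$Y(\varphi)=\varphi+\chi_{j,k}(\varphi)-\sum_{i\text{ of level }k}\varphi^i(\omega_i^-+\omega_i^+).$$

We claim that before round $k$,

$$w=\sum_{k'\ge k}\chi_{j,k'}(\varphi_{j,k'})\quad\text{on }\mathcal C_{k-1}.$$

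This holds for $k=1$. If it holds for $k$, the trial $d_k$ adds $\varphi_{j,k}$, so $bw=b\varphi_{j,k}$ on $\mathcal I_k^*$. The program is therefore silent, as Step 3 required. It leaves

$$w=\sum_{k'>k}\chi_{j,k'}(\varphi_{j,k'})+\sum_{i\text{ of level }k}\xi_j^i(\omega_i^-+\omega_i^+)\quad\text{on }\mathcal I_k. \tag{8}$$

The second sum vanishes on $\mathcal C_k$, which proves the claim for $k+1$.

After the last round, the following hold in $\mathcal W_j$.

1. $w=0$ on $\mathcal C_\kappa$.
2. The restrictions of $w$ and $aw$ to $\mathcal W_j$ are linear functions of $\xi_j$.
3. If $i$ is the largest index with $\xi_j^i\ne0$, then $w=\xi_j^i(\omega_i^-+\omega_i^+)$ on $[\min\mathcal Z_i^--p,\ \max\mathcal Z_i^+]$.

For property 2, note that $\chi_j$ and every change made in $\mathcal W_j$ are linear in $\xi_j$. For property 3, let $k$ be the level of $i$. Later rounds have $\varphi_{j,k'}=0$ and change nothing in $\mathcal W_j$, so (8) remains valid.

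**Step 5: cutting the horizon.** For $0\le j<J$, let $w_j$ be the restriction of $w$ to the segment $[jP+c,(j+1)P+c)$, extended by zero. By property 1, $aw_j$ and $bw_j$ are the restrictions of $aw$ and $bw$ to this segment. Since $\xi_0=0$, the state $w$ vanishes before $c$.

The state $w_j$ is a linear function of $(\xi_j,\lambda_j)$. On the two workspaces this follows from property 2 and (7). Between them, the initial state is determined by $(\sigma_j,\lambda_j)$, and its changes are determined by $(\xi_j,\lambda_j)$. Since $H_j$ is injective, $w_j$ is also a linear function of $(\xi_j,\xi_{j+1})$.

Order the coordinates of this pair as

$$\xi_j^1,\dots,\xi_j^r,\ \xi_{j+1}^1,\dots,\xi_{j+1}^r.$$

In the space of pairs attained as $\lambda$ varies, choose a basis whose vectors have distinct last nonzero coordinates. Each corresponding state $w_j$ is anchored:

- Suppose the last nonzero coordinate is $\xi_j^i$. Then $\xi_{j+1}=0$, so $aw$ vanishes on $\mathcal W_{j+1}$. It also vanishes off $\mathcal S$. By property 3, condition (L) holds with $\mathcal Z=\mathcal Z_i^++jP$ and $\mathcal H=[\min\mathcal Z,\,jP+L')$.
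- Suppose it is $\xi_{j+1}^i$. By property 3, condition (R) holds with $\mathcal Z=\mathcal Z_i^-+(j+1)P$ and $\mathcal H=[jP+c,\,\max\mathcal Z]$.

In the chosen order the intervals $\mathcal H$ are nested, and the spacing in Step 1 gives the disjointness required by Lemma 3. That lemma removes every possible $w_j$ in at most $2r(P+1)$ silent trials, with a footprint inside the segment. Run these programs simultaneously for all $j$. Then $w=0$ on $(-\infty,JP+c)$.

Let $\nu_k$ be the length given by Lemma 1 for $\mathcal I_k$. The total number of trials is at most $\kappa+\sum_k\nu_k+2r(P+1)$, which does not depend on $T$. ∎

**Lemma 5.** There is $L_0$ such that, for every $P>L_0$, some integer $N_1$ has the following property. For every $T$ and every translate $\Omega$ of $[0,L_0)+P\mathbb Z$, a program of $N_1$ trials annihilates all errors on $[0,T)$ that vanish on $\Omega$.

*Proof.* The pair $(P,P)$ is regular.

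For $P-L'\ge p$, the range and kernel of $F_a^{P-L'}$ are complementary and do not depend on the exponent. Let the columns of $X_1$ and $X_0$ be bases of the range and kernel. Regularity is then equivalent to

$$\Delta(L'):=\det\big(F_b^{L'}X_1\ \ X_0\big)\ne0.$$

This determinant is a fixed linear functional of the $L'$-th power of $\wedge^mF_b$, an invertible matrix of size at most $2^p$. If it vanished at $2^p$ consecutive integers, the Cayley–Hamilton theorem would make it vanish identically. But $\Delta(0)\ne0$.

Take $\ell=2^p+p$ and the corresponding $L_0$ from Lemma 4. Starting at $L=L_0$, we can always take another step. If $P-L\le\ell$, choose $L'=P$. Otherwise choose $L'\in(L,L+2^p]$ with $\Delta(L')\neq0$. After at most $P$ applications of Lemma 4, the error vanishes everywhere.

To handle a translate, prefix fewer than $P$ zero samples to the error. They remain zero under all trials. ∎

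## III. A Necessary and Sufficient Condition for a Bounded Number of Trials

**Theorem 1.** Let (1) be a minimal SISO time-invariant system of order $n$ with $CB\ne0$. Allow arbitrary real gains in (2), depending on the plant and on $T$.

(a) If $A$ is singular but not nilpotent, then $\sup_TN^*(T)<\infty$.

(b) If $A$ is invertible, then $T/n\le N^*(T)\le T$.

(c) If $A$ is nilpotent and nonzero, then $n\ge2$ and $T/(n-1)\le N^*(T)\le T$.

In the remaining case $A=0$, one trial suffices.

*Proof.* **Case a.** We have $p\ge m\ge1$. Let $q=\gcd\{j\ge1:g_j\ne0\}$. Then $G(z)=\tilde G(z^q)$, where the reduced numerator and denominator of $\tilde G$ have degrees $p/q\ge m/q\ge1$. The residue classes of time modulo $q$ evolve independently with plant $\tilde G$. We may therefore assume (5).

Take $L_0$ from Lemma 5. Choose an interval $\mathcal I$ of $L_0+p$ points and an integer $P$ such that $\mathcal I^*\subset[L_0+p,P)$. Put $\Omega=[0,L_0)+P\mathbb Z$. We use three programs in succession.

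*First, we confine the missing input to $\Omega$.* Let $R$ reverse time on $[0,T)$, so that $RG_T^{\mathsf T}R=G_T$. The reversal of $\Omega$ is a translate of $\Omega$. By Lemma 5 there is a product

$$\Phi=(I-G_TD_{N_1-1})\cdots(I-G_TD_0)$$

whose columns outside this reversed set are zero. With $D_k'=RD_kR$, the matrix

$$R\Phi^{\mathsf T}R=(I-D_0'G_T)\cdots(I-D_{N_1-1}'G_T)$$

has zero rows outside $\Omega$. By (3), the trials $D'_{N_1-1},\dots,D'_0$ leave $v$ supported in $\Omega$, whatever the initial error.

*Second, we create workspaces.* Extend $v$ by zero outside $[0,T)$. On each interval $jP+[L_0,P)$ we have $aw=0$, so $w$ agrees there with an element of $\mathcal F$. Apply Lemma 1 with $Y(\varphi)=\varphi|_{\mathcal I+jP}$, simultaneously in all periods that meet $[0,T)$. This makes $w$ zero on $\mathcal I+jP$. The error is then zero on the last $L_0$ points of each such interval.

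*Third, we apply Lemma 5.* It annihilates the remaining error. Hence $N^*(T)\le2N_1+\nu$ for every $T$.

**Case b.** Let $e\in\ker(I-G_TD)$, with $D=\operatorname{diag}d$. Drive (1) from $x(0)=0$ with the input $De$. Then $Cx(t+1)=e(t)$, and so

$$Ax(t)=\big(I-Bd(t)C\big)x(t+1).$$

Since $A$ is invertible, $x(T)$ determines the whole trajectory, and hence $e$. Each factor in (4) thus has nullity at most $n$. Nullity is subadditive under products, so $T\le nN$.

**Case c.** Here $a=1$ and $p=n-1\ge1$. Take $e_0=\delta_0$. Then $e_k$ is supported in $[0,kp]$, so the total increment of $N$ trials is supported in $[0,(N-1)p]$. It must equal $1/b$ on $[0,T)$. The power series $1/b$ has no $p$ consecutive zero coefficients, since its recurrence would otherwise make it a polynomial. Hence $T-1-(N-1)p\le p-1$, that is, $T\le Np$. ∎

**Remark 1.** The lower bounds, rounded up, are attained with $K\equiv1$ by $G=1/(1-z^n)$ and by $G=1+z^{n-1}$. The proof of (b) also applies to time-varying plants with every $A(t)$ invertible.

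**Remark 2.** Case (a) uses only the condition $\deg b\ge\deg a\ge1$ on a rational $G$ with $G(0)\ne0$. It therefore covers generic plants with direct feedthrough, when $u(t)$ is corrected using $e(t)$. Any plant (1) can also be brought into this case by the fixed prefilter $(1+\alpha z)^{n+1}/(1-\beta z)$, with generic $\alpha$ and $\beta$.

**Remark 3.** Large gains can be unavoidable. Suppose $b(1/\zeta)=0$, and let $\sigma$ lie strictly between the spectral radius of $A$ and $|\zeta|$. In the norm $\sum_t\sigma^{-t}|f(t)|$, the matrices $G_T$ are bounded by a constant $c_1\ge1$.

For $e_0=\delta_0$, the total increment has norm at most $(1+c_1\max|K|)^N$, and it must equal $a/b$ on $[0,T)$. Multiplying $a/b$ by the polynomial $b/(1-\zeta z)$ gives the coefficient $a(1/\zeta)\zeta^t\neq0$ at every $t\ge m$. Consequently, for some $c_2>0$ and all large $T$,

$$(1+c_1\max|K|)^N\ge c_2\,(|\zeta|/\sigma)^T.$$

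For such plants, a bounded number of trials requires exponentially large gains.

### A. Comparison with the Previous Literature

With $\eta(t,k)=x(t-1,k+1)-x(t-1,k)$, the Roesser form used in [1], [4] is

$$\eta(t+1,k)=A\eta(t,k)+BK(t-1,k)e(t,k),$$
$$e(t,k+1)=e(t,k)-C\eta(t+1,k).$$

Let $\tilde R(t)$ be the initial error weight and $\tilde\Gamma(t,k)$ the trajectory weight. The LMIs of [1, Theorem 2] imply the existence of matrices $P_1(t,k)>0$ and scalars $P_2(t,k)>0$ such that

$$P_2(t,0)\le\tilde R(t),\qquad P_2(t,N)>\tilde\Gamma(t,N),$$
$$V_1(t+1,k)+V_2(t,k+1)\le V_1(t,k)+V_2(t,k). \tag{9}$$

Here $V_1=\eta^{\mathsf T}P_1\eta$ and $V_2=P_2e^2$. Inequality (9) holds for all values of $\eta(t,k)$ and $e(t,k)$, for $1\le t\le T$ and $0\le k<N$.

**Theorem 2.** Consider (1) with $CB=1$ and $g_1=CAB\ne0$, and let $N<T$.

(i) No gain depending only on $t$, or only on $k$, satisfies (4).

(ii) If the LMIs of [1, Theorem 2] are feasible, then, whatever the intermediate weights,

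$$\min_t\tilde\Gamma(t,N)<(1+g_1^{-2})^N\,\tilde R(1).$$

*Proof.* Since $g_1\ne0$, the minimal polynomial of $G_T$ is $(s-1)^T$. If $K$ depends only on $k$, the product in (4) is a nonzero polynomial in $G_T$ of degree less than $T$, so it is nonzero. If $K$ depends only on $t$, nilpotency of $I-G_TD$ forces $D=I$, and $(I-G_T)^N\neq0$. This proves (i).

For (ii), let $t<T$ and $k<N$, and put $d=K(t-1,k)$. Take $\eta(t,k)=0$, $e(t,k)=1$ and $e(t+1,k)=0$. Adding (9) at $(t,k)$ and $(t+1,k)$ gives

$$(1-d)^2P_2(t,k+1)+g_1^2d^2P_2(t+1,k+1)\le P_2(t,k).$$

Put $Q=1/P_2$. Applying the Cauchy–Schwarz inequality to $1=(1-d)+d$ yields

$$Q(t,k)\le Q(t,k+1)+g_1^{-2}Q(t+1,k+1).$$

Since $N<T$, we can iterate this $N$ times from $(1,0)$. We obtain

$$1/\tilde R(1)\le Q(1,0)\le(1+g_1^{-2})^N\max_tQ(t,N),$$

and (ii) follows. ∎

A gain satisfying (4), by contrast, achieves FRS in the sense of [1, Lemma 1] for every terminal weight, with suitable intermediate weights. Indeed, $e(\cdot,N)$ then depends only on the boundary values $\eta(1,\cdot)$. These can be weighted as heavily as desired, and the other trajectory weights can be taken small.

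So, for plants in case (a) with $CAB\ne0$, the law meets every terminal tolerance in a fixed number of trials. The LMI design needs at least $T$ trials to certify all those tolerances.

### B. An Illustrative Example

**Example 1.** Sample the integrator $\dot y(s)=u(s-\tau)$, $0\le\tau<1$, with unit period and zero-order hold. Then

$$y(t+1)=y(t)+(1-\tau)u(t)+\tau u(t-1),\qquad G(z)=\frac{1-\tau+\tau z}{1-z}.$$

For $\tau=0$, Theorem 1(b) gives $N^*(T)=T$. For every $0<\tau<1$, the minimal state matrix has eigenvalues $0$ and $1$, so $N^*(T)$ is bounded.

For $\tau=\frac12$ there is an explicit solution. Let $\hat G=2G=(1+z)/(1-z)$ and $\Sigma=\operatorname{diag}((-1)^t)$. Since $\hat G(z)\hat G(-z)=1$, we have $(\hat G_T\Sigma)^2=I$, and therefore

$$(I+\hat G_T\Sigma)(I-\hat G_T\Sigma)=0.$$

The gains $K(t,0)=2(-1)^t$ and $K(t,1)=-2(-1)^t$ thus give exact tracking of every reference after two trials, on any horizon.

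## IV. Conclusions

For a minimal SISO time-invariant plant with $CB\ne0$ and unrestricted gains, exact P-type learning takes either a bounded number of trials or a number proportional to the horizon. The bounded case occurs precisely when the state matrix is zero, or singular but not nilpotent. When $CAB\ne0$, it requires the gain to vary in both time and trial index, and the finite-region LMI design cannot certify it.

We have not determined the best bound in case (a), or the exact linear rate for every plant in cases (b) and (c). The corresponding classifications for time-varying plants and for uniformly bounded gains also remain open.
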